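\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pto}{\stackrel{\PP}{\rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\title{\bf A Short Proof of Taylor's Law\\ for Dependent Heavy-Tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For heavy-tailed data, Taylor's law says that the ratio of the logarithms of two
sample moments converges to a constant determined by the tail index. Cheng, Cohen,
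Ling and Yam proved this law, with rates of convergence, for moments and central
moments under a covariance condition. We give a short, self-contained proof. It
rests on one fact: the $\ell^p$ norm of the sample lies between two nearby
quantiles that do not depend on $p$. We need no asymptotic formula for truncated
moments, and nothing about slow variation beyond its definition. The proof also
gives the constant in the two-sided rate. An example shows that the restriction on
the truncation level behind that rate, implicit in the original argument, cannot
be dropped.
\end{abstract}

\section{Introduction}

Sample moments of heavy-tailed data may diverge as the sample grows, yet their
rates of divergence obey simple relations. The best known is a sample version of
Taylor's law \citep{taylor1961}, which links variance and mean through
\[
  \log(\text{variance})=\log a+b\log(\text{mean}).
\]
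\citet{eisler2008} surveyed the occurrences of this relation in the sciences;
\citet{delapena2022} studied it for weakly dependent time series with finite
moments.

For a tail index $\alpha\in(0,1)$, \citet{brown2017} found the exponent
$b=(2-\alpha)/(1-\alpha)$ for independent stable observations; \citet{cohen2020}
treated regularly varying tails and several correlated or heterogeneous models;
\citet{brown2021} added higher moments and semivariances. The closest work to ours
is \citet{cheng2025}, henceforth CCLY. Their main results, Theorems 2.8 and 2.11,
give Taylor's law with rates for moments and central moments, for any $\alpha>0$,
assuming only a bound on the covariances of truncated observations. Their proof
compares each sample moment with a truncated population moment and then evaluates
the latter asymptotically. It passes through eight lemmas and uses Karamata's
theorem, Potter's theorem and a continuous version of the slowly varying function.

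In this article, we prove both theorems without that comparison. We work with the
norm $(\sum_i X_i^p)^{1/p}$ and trap it between two quantiles that are the same for
every $p$. On the logarithmic scale, all the sample moments are then functions of
one number, and eliminating this number gives Taylor's law with its second-order
term. The limit, the upper rate and the lower rate are read from a single formula.
Central moments reduce to ordinary ones by a deterministic inequality.

Several ingredients are borrowed. The two quantile levels, the covariance
condition, the use of Markov's inequality at one level and Chebyshev's at the
other, and the binomial expansion of central moments are all in CCLY. Inequalities
\eqref{eq:doubling} and \eqref{eq:capped} below are crude, standard relatives of
the theorems of Potter and Karamata \citep{bingham1989}; each is derived here in
two lines. The growth of the logarithm of a sum of squares was used for tail index
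estimation by \citet{meerschaert1998} and \citet{politis2002}. That norms and
maxima of heavy-tailed samples share a common scale is also familiar; see, for
example, \citet{matsui2023}.

Section \ref{sec:main} states the results, Section \ref{sec:hetero} extends them to
heterogeneous data, and Section \ref{sec:discussion} concludes. The whole proof of
the two main theorems occupies Sections \ref{app:lemma}--\ref{app:central} of the
appendix.

\section{Main Results: Taylor's Law under a Covariance Condition}\label{sec:main}

In this section, $X_1,X_2,\ldots$ are nonnegative, possibly dependent, and share
the survival function $\Fb(x)=x^{-\alpha}l(x)$, $x>0$. Here $\alpha>0$, and $l>0$
is slowly varying: $l(\lambda x)/l(x)\to1$ as $x\to\infty$ for each $\lambda>0$. Put
\[
  M_{n,p}:=\frac1n\sum_{i=1}^nX_i^p,\qquad
  T_{n,p}:=\Big(\sum_{i=1}^nX_i^p\Big)^{1/p}.
\]
We abbreviate ``with probability tending to one'' to w.h.p. All logarithms and
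ratios of sample moments below are well defined w.h.p.

Fix positive numbers $c_n\to\infty$ with $\log c_n=o(\log n)$. Let $v_n$, $a_n$,
$t_n$ be any positive sequences such that
\begin{equation}\label{eq:levels}
  n\Fb(v_n)\sim c_n,\qquad n\Fb(a_n)\to1,\qquad n\Fb(t_n)\sim1/c_n .
\end{equation}
The levels $v_n$ and $t_n$ of CCLY satisfy \eqref{eq:levels}. One may also use the
quantiles $z_u:=\inf\{x\ge0:\Fb(x)\le u\}$. Indeed, for each $\lambda>1$ we have
$\Fb(z_u)\le u<\Fb(z_u/\lambda)\sim\lambda^\alpha\Fb(z_u)$ as $u\downarrow0$, so
$\Fb(z_u)\sim u$. Because $\Fb$ is positive and nonincreasing, \eqref{eq:levels}
forces $v_n\to\infty$, and $v_n<a_n<t_n$ for large $n$.

The dependence assumption is that of CCLY.

\medskip\noindent
\textbf{Condition A($p$):} With $\breve X_i:=X_i\ind(X_i<v_n)$,
\[
  \sum_{i,j\le n,\ i\ne j}\Cov(\breve X_i^p,\breve X_j^p)=o(v_n^{2p}c_n^2).
\]

\subsection{Auxiliary Result}

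One lemma suffices. Part (a) says that the interval $[v_n,t_n]$ is short on the
logarithmic scale, and parts (b) and (c) place $T_{n,p}$ inside it.

\begin{lemma}[Location of the Sample Norm]\label{lem:norm}
Let $p>\alpha$.
\begin{enumerate}[(a)]
\item $\log(t_n/v_n)=O(\log c_n)$, and $\log l(x)=o(\log x)$ as $x\to\infty$.
\item Whatever the dependence, $T_{n,p}\le t_n$ w.h.p.
\item Under Condition A($p$), $T_{n,p}\ge v_n$ w.h.p.
\end{enumerate}
\end{lemma}

\subsection{Taylor's Law for Sample Moments}

We keep the notation of CCLY for the rates. Fix $\delta\in(0,\alpha)$, write
$J_n:=[n^{1/(\alpha+\delta)},n^{(1+\delta)/(\alpha-\delta)}]$, and set
\begin{gather*}
  l_{1n}:=\Big(2\max\{l(n),l(n)^{-1},1\}\sup_{J_n}l\Big)^{1/\alpha},\qquad
  l_{2n}:=\Big(\tfrac12\inf_{J_n}l\Big)^{1/\alpha},\\
  I_{n,l}:=[n^{1/\alpha}l_{2n},\,n^{1/\alpha}l_{1n}],\qquad
  s_{1n,l}:=\frac{|\log\sup_{I_{n,l}}l|}{\log n},\qquad
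  s_{2n,l}:=\frac{|\log\inf_{I_{n,l}}l|}{\log n}.
\end{gather*}

\begin{theorem}[Higher Moments]\label{thm:moment}
Let $h_1,h_2>\alpha$, assume Conditions A($h_1$) and A($h_2$), and put
\[
  R_n:=\frac{\log M_{n,h_1}}{\log M_{n,h_2}}-\frac{h_1-\alpha}{h_2-\alpha}.
\]
\begin{enumerate}[(a)]
\item We have $R_n\pto0$ and
\[
  R_n=O_p\Big(\frac{\log c_n}{\log n}\Big)+O\Big(\frac{|\log l(t_n)|}{\log n}\Big).
\]
\item Let $h_1\ne h_2$, and let $c_n$ be such that
\begin{equation}\label{eq:slow}
  \log c_n=o(|\log l(a_n)|).
\end{equation}
Then
\begin{equation}\label{eq:constant}
  \frac{\log n}{\log l(a_n)}\,R_n\pto\frac{\alpha(h_2-h_1)}{(h_2-\alpha)^2}.
\end{equation}
In particular:
\begin{enumerate}[(i)]
\item if $l(x)\to\infty$, then $R_n=O_p(s_{1n,l})$ and $R_n^{-1}=O_p(s_{2n,l}^{-1})$;
\item if $l(x)\to0$, then $R_n=O_p(s_{2n,l})$ and $R_n^{-1}=O_p(s_{1n,l}^{-1})$.
\end{enumerate}
\end{enumerate}
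\end{theorem}

\begin{remark}\label{rem:reading}
This is Theorem 2.8 of CCLY, with \eqref{eq:constant} added and two tacit
conventions written out. The first is $h_1\ne h_2$; otherwise $R_n=0$. The second
concerns the sequence $c_n$, on which Condition A($p$) depends. To prove (i) and
(ii), CCLY select $c_n$ with $\log c_n=o(\inf_{I_{n,l}}|\log l|)$ and use Condition
A($p$) for that sequence. We show in Section \ref{app:moment} that
$a_n\in I_{n,l}$, so every such selection satisfies \eqref{eq:slow}.

If Condition A($p$) holds for all admissible $c_n$, as it does for independent
data, then \eqref{eq:slow} imposes nothing in cases (i) and (ii): take
$c_n=1+\inf_{m\ge n}|\log l(a_m)|$. If it holds only for one unrestricted $c_n$,
the two-sided rate can fail, as the next example shows.
\end{remark}

\begin{example}\label{ex:sharp}
Let $Z_1,Z_2,\ldots$ be nonnegative and i.i.d., with $\PP(Z_1>x)=2x^{-1}\log x$ for
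$x\ge e$. Let $B_0,B_1,\ldots$ be i.i.d.\ uniform on $\{0,1\}$ and independent of
the $Z_i$. Fix $D\subset\mathbb N$ with $|D\cap[1,n]|\sim n/\log n$, put
$w_i:=i/\log(i+1)$, and define
\[
  X_i:=\begin{cases}
    B_0Z_i&\text{if } i\notin D\text{ and }Z_i>w_i,\\
    B_iZ_i&\text{otherwise.}
  \end{cases}
\]
The $X_i$ are identically distributed, with $\alpha=1$ and $l(x)=\log x$ for
$x\ge e$. Condition A($p$) holds for all $p>0$ with $c_n=\log^4(n+1)$, and
$\log c_n=O(\log l(a_n))$. Nevertheless, for $(h_1,h_2)=(3,2)$, the bound
$R_n^{-1}=O_p(s_{2n,l}^{-1})$ is false; see Section \ref{app:example}. Thus $o$
cannot be weakened to $O$ in \eqref{eq:slow}.
\end{example}

\subsection{Taylor's Law for Sample Central Moments}

Write $M^c_{n,k}:=n^{-1}\sum_{i=1}^n(X_i-M_{n,1})^k$ for integers $k\ge2$.

\begin{theorem}[Higher Central Moments]\label{thm:central}
If $k>\max\{1,\alpha\}$ is an integer and Condition A($k$) holds, then
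$M^c_{n,k}/M_{n,k}\pto1$. Moreover, Theorem \ref{thm:moment} remains true when
$M_{n,h_j}$ is replaced by $|M^c_{n,h_j}|$ for one or both of $j=1,2$, provided each
order so replaced is an integer at least $2$.
\end{theorem}

Replacing the numerator only, with $h_2=1>\alpha$, gives Theorem 2.11(a) of CCLY.
Replacing both moments gives their Theorem 2.11(b). In particular, for
$\alpha\in(0,1)$, Conditions A($1$) and A($2$) imply the variance--mean law
\[
  \frac{\log M^c_{n,2}}{\log M_{n,1}}\pto\frac{2-\alpha}{1-\alpha}.
\]

\section{Taylor's Law with Heterogeneous Data}\label{sec:hetero}

The argument also tolerates observations with a lighter tail. The following
statement contains Theorem 3.2 of CCLY, which concerns ordinary moments and
$\alpha\in(0,1)$.

\begin{corollary}\label{cor:hetero}
Suppose that $u_n$ of the variables $X_1,\ldots,X_n$ have survival function $\Fb$,
where $u_n/n\to p^*>0$. Suppose that the others have a fixed survival function
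$\Fb_V$ with $\Fb_V(x)/\Fb(x)\to0$ as $x\to\infty$. With the levels still defined by
\eqref{eq:levels}, Theorems \ref{thm:moment} and \ref{thm:central} hold unchanged.
\end{corollary}

\section{Discussion}\label{sec:discussion}

Taylor's law compares logarithms, and its error term absorbs any fixed power of
$c_n$. For this reason it is enough to know that the sample norm lies somewhere in
$[v_n,t_n]$; the exact size of a truncated moment never matters. Dependence enters
at one point only, the variance bound in the proof of Lemma \ref{lem:norm}(c). Any
other assumption ensuring $\max_{i\le n}X_i\ge v_n$ w.h.p.\ could replace Condition
A($p$), for all $p>\alpha$ at once, because $T_{n,p}\ge\max_{i\le n}X_i$. We have
not addressed the results of CCLY on mixing sequences, conditioning or
semivariances, and we use none of them.

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section \ref{sec:main}}

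\subsection{Proof of Lemma \ref{lem:norm}}\label{app:lemma}

Let $0<\beta<\alpha<\gamma<p$. Since $\Fb(x)/\Fb(2x)\to2^\alpha$, this ratio lies in
$[2^\beta,2^\gamma]$ for all $x\ge x_0$, for some $x_0>0$. If $x\ge x_0$ and
$2^jx\le y<2^{j+1}x$ with $j\ge0$ an integer, iteration and monotonicity give
$2^{\beta j}\le\Fb(x)/\Fb(y)\le2^{\gamma(j+1)}$. Hence
\begin{equation}\label{eq:doubling}
  \Big(\frac{y}{2x}\Big)^{\beta}\le\frac{\Fb(x)}{\Fb(y)}
  \le\Big(\frac{2y}{x}\Big)^{\gamma},\qquad x_0\le x\le y .
\end{equation}

(a) Take $(x,y)=(v_n,t_n)$. The middle term is asymptotic to $c_n^2$, which gives
the first claim. Next take $x=x_0$ and let $y\to\infty$. As $\beta$ and $\gamma$ may
be arbitrarily close to $\alpha$, we get $\log\Fb(y)/\log y\to-\alpha$, which is the
second claim.

(b) Let $y\ge x_0$ and $C:=2^\gamma/\Fb(x_0)$. For every $x\in(0,y]$, we have
$\Fb(x)\le\Fb(\max\{x,x_0\})/\Fb(x_0)\le C(y/x)^\gamma\Fb(y)$ by
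\eqref{eq:doubling}. Therefore
\begin{equation}\label{eq:capped}
  \EE\min\{1,(X_i/y)^p\}=\int_0^1\Fb(u^{1/p}y)\,du
  \le C\Fb(y)\int_0^1u^{-\gamma/p}\,du=O(\Fb(y)).
\end{equation}
If $T_{n,p}>t_n$, then $\sum_{i\le n}\min\{1,(X_i/t_n)^p\}\ge1$. By Markov's
inequality, this has probability $O(n\Fb(t_n))=O(1/c_n)$.

(c) The terms of $S:=\sum_{i\le n}(\breve X_i/v_n)^p$ lie in $[0,1]$. Counting only
observations in $(v_n/4,v_n/2]$,
\begin{equation}\label{eq:mean}
  \mu:=\EE S\ge4^{-p}\,n\big(\Fb(v_n/4)-\Fb(v_n/2)\big)
  \sim4^{-p}(4^\alpha-2^\alpha)\,c_n\to\infty .
\end{equation}
The variance of each term is at most its mean, so Condition A($p$) gives
$\Var S\le\mu+o(c_n^2)=o(\mu^2)$. By Chebyshev's inequality,
\[
  \PP(T_{n,p}<v_n)\le\PP(S<1)\le\frac{\Var S}{(\mu-1)^2}\to0. \tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:moment}}\label{app:moment}

Let $x_n\in[v_n,t_n]$ be any deterministic sequence, and put
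\[
  \lambda_n:=\frac{\log l(x_n)}{\log n},\qquad
  \varepsilon_n:=\frac{\log c_n}{\log n}.
\]
By \eqref{eq:levels} and monotonicity, $\log(n\Fb(x_n))=O(\log c_n)$, that is,
\[
  \alpha\log x_n=\log n+\log l(x_n)+O(\log c_n).
\]
With Lemma \ref{lem:norm}(a), this shows that $x_n=n^{1/\alpha+o(1)}$ and
$\lambda_n\to0$. For $p\in\{h_1,h_2\}$, the lemma also gives
$\log T_{n,p}=\log x_n+O_p(\log c_n)$. Since $M_{n,p}=T_{n,p}^p/n$,
\begin{equation}\label{eq:logM}
  \frac{\alpha\log M_{n,p}}{\log n}=p-\alpha+p\lambda_n+O_p(\varepsilon_n).
\end{equation}
Dividing the case $p=h_1$ by the case $p=h_2$, we obtain
\begin{equation}\label{eq:expansion}
\begin{split}
  R_n&=\frac{h_1-\alpha+h_1\lambda_n}{h_2-\alpha+h_2\lambda_n}
       -\frac{h_1-\alpha}{h_2-\alpha}+O_p(\varepsilon_n)\\
     &=\frac{\alpha(h_2-h_1)\lambda_n}{(h_2-\alpha)(h_2-\alpha+h_2\lambda_n)}
       +O_p(\varepsilon_n).
\end{split}
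\end{equation}

(a) Take $x_n=t_n$ in \eqref{eq:expansion}.

(b) Take $x_n=a_n$. Then \eqref{eq:slow} reads $\varepsilon_n=o(|\lambda_n|)$, so
\eqref{eq:expansion} gives \eqref{eq:constant}. The limit is nonzero, whence
$R_n=O_p(|\lambda_n|)$ and $R_n^{-1}=O_p(|\lambda_n|^{-1})$.

It remains to compare $|\lambda_n|$ with $s_{1n,l}$ and $s_{2n,l}$; this step does
not use \eqref{eq:slow}. For large $n$ we have $a_n\in J_n$, because
$a_n=n^{1/\alpha+o(1)}$. Since $a_n^\alpha/n\sim l(a_n)$, eventually
\[
  \tfrac12\inf_{J_n}l\le a_n^\alpha/n\le2\sup_{J_n}l ,
\]
and so $a_n\in I_{n,l}$. By Lemma \ref{lem:norm}(a), both endpoints of $I_{n,l}$ are
$n^{1/\alpha+o(1)}$ and thus tend to infinity. In case (i), eventually $\log l>0$ on
$I_{n,l}$, so $s_{2n,l}\le|\lambda_n|\le s_{1n,l}$. In case (ii), eventually
$\log l<0$ there, so $s_{1n,l}\le|\lambda_n|\le s_{2n,l}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:central}}\label{app:central}

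By Jensen's inequality, $M_{n,p}^{1/p}$ is nondecreasing in $p>0$. Choose $q$ with
$\max\{1,\alpha\}<q<k$. By Lemma \ref{lem:norm}, whose part (b) needs no condition at
the exponent $q$, we have w.h.p.
\[
  \rho_n:=\frac{M_{n,1}}{M_{n,k}^{1/k}}\le\frac{M_{n,q}^{1/q}}{M_{n,k}^{1/k}}
  =n^{1/k-1/q}\,\frac{T_{n,q}}{T_{n,k}}\le n^{1/k-1/q}\,\frac{t_n}{v_n}
  =n^{1/k-1/q+o(1)}\to0 .
\]
Expand $M^c_{n,k}=\sum_{j=0}^k\binom kjM_{n,j}(-M_{n,1})^{k-j}$, where $M_{n,0}:=1$,
and use $M_{n,j}\le M_{n,k}^{j/k}$. This gives
\[
  \Big|\frac{M^c_{n,k}}{M_{n,k}}-1\Big|\le\sum_{j=0}^{k-1}\binom kj\rho_n^{k-j}
  =(1+\rho_n)^k-1\pto0 .
\]
Hence $\log|M^c_{n,k}|=\log M_{n,k}+o_p(1)$, and \eqref{eq:logM} holds for $p=k$ with
$|M^c_{n,k}|$ in place of $M_{n,k}$. The conclusions of Theorem \ref{thm:moment}
depended on the sample moments only through \eqref{eq:logM}. \hfill$\square$

\subsection{Details for Example \ref{ex:sharp}}\label{app:example}

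Given $Z_i$, the factor multiplying it is uniform on $\{0,1\}$. Hence
$\Fb(x)=\frac12\PP(Z_1>x)$, as claimed. Since $a_n$ and the endpoints of $I_{n,l}$
are $n^{1+o(1)}$, we have $\log l(a_n)\sim\log\log n$ and
$s_{2n,l}\sim\log\log n/\log n$.

Given $B_0$, the $X_i$ are independent, and $\EE(\breve X_i^p\mid B_0)$ equals a
constant plus $\Delta_iB_0$, where
\[
  0\le\Delta_i:=\ind(i\notin D)\,\EE\big[Z_1^p\ind(w_i<Z_1<v_n)\big]
  \le v_n^p\,\PP(Z_1>w_i).
\]
Thus $\Cov(\breve X_i^p,\breve X_j^p)=\Delta_i\Delta_j/4$ for $i\ne j$. As
$\sum_{i\le n}\PP(Z_1>w_i)=O(\log^3n)=o(c_n)$, Condition A($p$) holds.

Now let $p\in\{2,3\}$ and $m:=|D\cap[1,n]|$, so that $m\log m\sim n$. The variables
$X_i$, $i\in D$, are i.i.d. Apply Lemma \ref{lem:norm} to them, with sample size
$m$, with $\log\log m$ in the role of $c_m$, and with the levels
$m\log m\,(\log\log m)^{\pm1}$. It yields
\[
  \log\sum_{i\in D,\ i\le n}X_i^p=p\log n+O_p(\log\log\log n).
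\]
On $\{B_0=0\}$, the other indices contribute at most
$\sum_{i\le n}\min\{Z_i,w_n\}^p$, because $w_i$ is increasing. By
\eqref{eq:capped}, this sum has mean
$O(nw_n^p\Fb(w_n))=O(n^p\log^{2-p}n)=O(n^p)$. On $\{B_0=0\}$ we therefore have
$\log M_{n,p}=(p-1)\log n+O_p(\log\log\log n)$, and so
\[
  R_n\ind(B_0=0)=O_p\Big(\frac{\log\log\log n}{\log n}\Big)=o_p(s_{2n,l}).
\]
Since $\PP(B_0=0)=1/2$, the sequence $s_{2n,l}/R_n$ is not bounded in probability.
\hfill$\square$

\section{Proof for Section \ref{sec:hetero}}

\begin{proof}[Proof of Corollary \ref{cor:hetero}]
Because $\Fb$ is positive and nonincreasing and $\Fb_V/\Fb\to0$, the ratio
$\Fb_V/\Fb$ is bounded. So the bound $O(\Fb(y))$ in \eqref{eq:capped} holds uniformly
over all the observations. In \eqref{eq:mean}, keep only the $u_n$ observations with
survival function $\Fb$; this multiplies the lower bound by $u_n/n\to p^*>0$. Lemma
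\ref{lem:norm} follows as before, and Sections \ref{app:moment} and
\ref{app:central} use the law of the sample only through that lemma.
\end{proof}

\end{document}
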